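\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hn}[1]{\|#1\|_{\cH}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Ballasted Boosting with Fairness Constraints:\\
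The Optimal Cost of Fair Training Distributions on Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected boosting (Asiaee and Aryan, 2026) trains each weak learner on the fair distribution nearest to AdaBoost's weights. The resulting loss of edge can stay constant as the sample grows. We ask how well edges can be preserved when \emph{any} fair distribution may be used, and show that on noisy data they can be preserved almost exactly. Our method meets the constraints by adding \emph{ballast}: weights on real examples under which every weak hypothesis has nearly zero edge. For $n$ examples, a fixed number of groups of comparable size, and a weak class of covering exponent $d$, all edges are preserved up to a common factor and an error $O(\min\{1,\kappa n^{-1/2-1/(2d)}\})$. Here $\kappa$ is an explicit geometric parameter of the group--label constraints. For halfspaces we prove a matching lower bound in both $n$ and $\kappa$. If no group is separable, the error is zero, and AdaBoost's entire run can be reproduced from fair training distributions. The rate in $n$ extends to exponentially many overlapping constraints. Finally, with slack $\epsilon$, ballast giving error $\delta+o(1)$ can be found with $O(1/(\epsilon\delta)^2)$ calls to an approximate weak learner, all on fair distributions, and this number is optimal.
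\end{abstract}

\section{Introduction}

AdaBoost controls its weak learner through a distribution $q^t$ on the training examples \cite{FS}. One way to bring group fairness into boosting is to restrict this distribution, for instance by requiring protected groups to receive equal weight. The \textsc{FairProj} algorithm of Asiaee and Aryan \cite{AA} does so by training on the KL projection $w^t$ of $q^t$ onto a constraint set, while still computing the step size under $q^t$. They show that edges change by at most $\delta_t=\sqrt{\KL(w^t\|q^t)/2}$, and they call this quantity the fairness cost.

This cost can be large. In their run on Adult it averages $0.326$, against an average edge of $0.133$, and boosting halts after ten rounds. However, a weak learner that maximizes edge does not need $w^t$ to be close to $q^t$. It only needs the two distributions to assign proportional edges to the hypotheses. This raises the question we study: \emph{how accurately can a fair distribution reproduce the edges of an arbitrary one?}

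\paragraph{Our approach.}
We use the noise in the data, in three steps.
\begin{enumerate}
\item Before boosting, find distributions on the sample under which no hypothesis has appreciable edge. We call these ballast.
\item In each round, add ballast to $q^t$ until the mixture is fair. Up to a small error, this multiplies all edges by the same positive number.
\item Train on the mixture and compute the step under $q^t$, as in \cite{AA}.
\end{enumerate}
The analysis determines how much ballast is needed, how small its edges can be, and how hard it is to find.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The optimal cost.} For convex constraints on group--label masses, the cost on noisy data is $O(\min\{1,\kappa n^{-1/2-1/(2d)}\})$. For fixed constraints this is below the $n^{-1/2}$ sampling error of the edges themselves. Halfspaces on uniform data match the bound for every such constraint set (Theorem~\ref{thm:main}).
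\item \textbf{Zero cost.} If no group is separable, fair training distributions can produce exactly the classifier of unconstrained AdaBoost (Corollary~\ref{cor:zero}).
\item \textbf{Many constraints.} The rate in $n$ holds for $e^{\Omega(n)}$ arbitrary moment constraints, provided they accept some reweighting under which labels are coin flips (Theorem~\ref{thm:many}).
\item \textbf{The optimal number of calls.} Finding ballast through fair calls alone has a one-time cost of $\Theta(1/(\epsilon\delta)^2)$ calls (Lemma~\ref{lem:search} and Theorem~\ref{thm:calls}).
\end{enumerate}

\paragraph{What this paper does \emph{not} claim.}
Ballast does not make classifiers fairer. It shows that a booster can satisfy the reweighting constraints while behaving as if they were absent. Our results are theoretical, and we report no experiments.

\section{Related Work}

\paragraph{Fair reweighting.}
Kamiran and Calders \cite{KC} reweight group--label cells before training, and Agarwal et al.\ \cite{Ag} use cost-sensitive learning to constrain predictions. The closest work is \cite{AA}, from which we take the constraint sets and the separation between training and step-size distributions. Its Pinsker bound is the only edge-transfer bound we know for this setting. Schrouff et al.\ \cite{Sch} give causal conditions under which a fixed balancing scheme succeeds or fails. Fukuchi et al.\ \cite{Fu} construct biased samples that pass a fairness audit while remaining close to the original data. Our reweightings may be far from the original one, and what they preserve is the weak learner's objective.

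\paragraph{Hard-core distributions.}
Distributions with uniformly small edges go back to Impagliazzo \cite{Im}. They can be constructed by boosting \cite{KS}, including boosting with Bregman projections \cite{BHK,BCS}, and Noarov and Roth \cite{NR} recently obtained them online. Zero-edge distributions also govern AdaBoost's convergence on nonseparable data \cite{Te}. Our search procedure is the standard lazy-projection construction. What we add is its use to satisfy constraints, and a lower bound for that use.

\paragraph{Boosting on restricted distributions.}
Kalai and Kanade \cite{KK} and Feldman \cite{Fe} keep the feature distribution fixed by mixing in random labels, which contribute zero edge. Ballast follows the same principle, but it must consist of nonnegative weights on the observed labels. This restriction is the source of the cost we compute. Bressan et al.\ \cite{Br} characterize boostability for generalized guarantees that hold on all distributions.

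\paragraph{Margins and discrepancy.}
The exponent $1/2+1/(2d)$ comes from geometric discrepancy \cite{Al,Ma}. Alon et al.\ \cite{AGHM} connected it to boosting and constructed point sets on which every labeling has a margin of this order with respect to halfspaces. We need the corresponding inequality for independent random points, which contain close pairs (Lemma~\ref{lem:sampling}). Our upper bounds use the entropy of convex hulls, as do the margin bounds of Koltchinskii and Panchenko \cite{KP}, and they also control the density and moments of the ballast. In a related spirit, Smirnov and Vershynin \cite{SV} reduce the star discrepancy of a random sample by moving some of its points.

\section{Preliminaries}

\subsection{Problem Setup}

The sample is $(x_i,a_i,y_i)_{i=1}^n$, with groups $a_i\in\{0,\dots,m-1\}$ and labels $y_i\in\{\pm1\}$. The weak class $\cH$ consists of $\pm1$-valued functions of $x$. It contains the constants and is closed under negation. For $v\in\R^n$ put
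\[
\gamma_v(h)=\tfrac12\sum_i v_iy_ih(x_i),\qquad \hn{v}=\max_{h\in\cH}\gamma_v(h).
\]
Then $\hn{\cdot}$ is a seminorm with $\hn v\le\frac12\|v\|_1$. For $w$ in the simplex $\Delta_n$, $\gamma_w(h)$ is the usual edge. A weak learner is \emph{$\nu$-approximate}, $0<\nu\le1$, if on input $w$ it returns $h\in\cH$ with $\gamma_w(h)\ge\nu\hn w$. Exhaustive search over stumps has $\nu=1$.

We say that $\cH$ has \emph{covering exponent} $d\ge1$, with constant $B$, if for every empirical measure $Q$ and $0<u\le1$ it has a $u$-cover in $L_2(Q)$ of size at most $(B/u)^{2d}$. This holds for classes of VC dimension $d$ \cite{Ha} and for halfspaces in $\R^d$ \cite[Chapter~5]{Ma}. Stumps on a fixed number of features have $d=1$. We assume the usual measurability of suprema and write
\[
\rho_n=n^{-1/2-1/(2d)}.
\]

\subsection{Fairness Constraints}

Given features $g_k(i)=g_k(x_i,a_i,y_i)\in[-1,1]$ and a slack $\epsilon\le1$, the \emph{moment constraints} of \cite{AA} define
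\[
\cC_\epsilon=\{w\in\Delta_n:|\langle w,g_k\rangle|\le\epsilon\text{ for }k=1,\dots,K\}.
\]
In the standard examples, membership depends only on the masses $p(w)_{a,y}$ that $w$ gives to the $2m$ group--label \emph{cells}. When discussing such constraints we assume that no cell is empty.

\begin{definition}[Cell constraints and ballast ratio]
For a closed convex set $P$ of distributions on cells, let $\cC(P)=\{w\in\Delta_n:p(w)\in P\}$. The \emph{label imbalance} $b(p)\in\R^m$ is given by $b(p)_a=p_{a,+}-p_{a,-}$. Let $r$ be the radius of the largest $\ell_1$ ball centered at $0$ and contained in $b(P)$. We assume $r>0$ and call $\kappa=1/r-1$ the \emph{ballast ratio}.
\end{definition}

\begin{example}\label{ex:kappa}
The three surrogates in \cite{AA} have the following ratios (Appendix~\ref{app:kappa}).
\begin{center}
\begin{tabular}{lll}
\toprule
Surrogate & Mass balanced across the two groups & $\kappa$\\
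\midrule
Demographic parity & total & $\frac{1-\epsilon}{1+\epsilon}$\\[3pt]
Equal opportunity & positives & $\frac{2-2\epsilon}{1+2\epsilon}$\\[3pt]
Equalized odds & positives and negatives separately & $\max\{\frac{1-2\epsilon}{2\epsilon},\frac{2-2\epsilon}{1+2\epsilon}\}$\\
\bottomrule
\end{tabular}
\end{center}
The first two remain finite at $\epsilon=0$.
\end{example}

\subsection{The Optimal Fairness Cost}

Rescaling all edges does not change the set of $\nu$-approximate answers. We therefore compare edges up to scale.

\begin{definition}[Distortion and optimal cost]
For $w,q\in\Delta_n$ and $\cC\subseteq\Delta_n$, let
\[
D(w;q)=\inf_{\lambda>0}\hn{\lambda w-q},\qquad
\delta^*(\cC)=\sup_{q\in\Delta_n}\inf_{w\in\cC}D(w;q).
\]
\end{definition}

Taking $\lambda=1$ gives $D(w;q)\le\sqrt{\KL(w\|q)/2}$, the bound of \cite{AA}. Letting $\lambda\to0$ gives $D(w;q)\le1/2$.

\section{Method: Ballasted Boosting}

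\subsection{Core Idea: Add Weight That Carries No Edge}

If $w=sq+(1-s)z$ with $0<s\le1$, then $w/s-q=(1/s-1)z$. Hence
\begin{equation}\label{eq:mix}
D(w;q)\le(1/s-1)\hn z.
\end{equation}
The first factor is the amount of ballast, and it is set by the constraints. The second is its quality, and it is set by the data.

\subsection{Cell Constraints: A Closed-Form Mixture}

A \emph{group ballast} $z^a$ is a distribution on the examples of group $a$ that gives mass $1/2$ to each label.

\begin{lemma}[Mixing]\label{lem:mix}
Given group ballasts $z^0,\dots,z^{m-1}$, there is an affine map $q\mapsto w$ from $\Delta_n$ to $\cC(P)$ of the form $w=rq+(1-r)z$, where $z$ is a convex combination of the $z^a$ depending on $q$. In particular, $\delta^*(\cC(P))\le\kappa\max_a\hn{z^a}$.
\end{lemma}

\begin{proof}
For each cell $c=(a,y)$ choose $p^c\in P$ with $b(p^c)=ry\,e_a$, where $e_a$ is a coordinate vector. Subtract $r$ from entry $c$ of $p^c$. That entry now equals $p^c_{a,-y}$, so the resulting vector is nonnegative and has equal label masses in every group. Let $\beta^c_{a'}$ be its mass on group $a'$, so that $\sum_{a'}\beta^c_{a'}=1-r$. Set
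\begin{equation}\label{eq:cell}
w=rq+\sum_c p(q)_c\sum_{a'}\beta^c_{a'}z^{a'}.
\end{equation}
Then $p(w)=\sum_cp(q)_c\,p^c\in P$, and \eqref{eq:mix} gives the bound.
\end{proof}

The best group ballasts solve linear programs that do not depend on $q$, so they are computed once.

\subsection{Moment Constraints: Finding Ballast with Fair Calls}

Those linear programs require access to $\cH$. When $\epsilon>0$, it is enough to call the weak learner on fair distributions. For any $z\in\cC_{\epsilon/2}$ and $q\in\Delta_n$,
\begin{equation}\label{eq:moment}
w=\tfrac\epsilon2q+(1-\tfrac\epsilon2)z\quad\text{satisfies}\quad w\in\cC_\epsilon,\qquad D(w;q)\le\tfrac2\epsilon\hn z.
\end{equation}
To find $z$, run the projection loop of \textsc{FairProj} with a constant step $\beta$. For $j=1,\dots,J$, set
\[
\tilde q^j_i\propto\exp\Big(-\beta\sum_{l<j}y_ih_l(x_i)\Big),\qquad
z^{(j)}=\argmin_{z\in\cC_{\epsilon/2}}\KL(z\|\tilde q^j),
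\]
and let $h_j$ be the weak learner's answer on $z^{(j)}$. Return the $z^{(j)}$ with the smallest observed edge $\gamma_{z^{(j)}}(h_j)$.

\begin{lemma}[Ballast search]\label{lem:search}
Let $\mathsf u$ be uniform on the sample, and suppose $z^*\in\cC_{\epsilon/2}$ has $\KL(z^*\|\mathsf u)\le\Lambda$, where $\Lambda>0$. With a $\nu$-approximate weak learner and $\beta=\sqrt{2\Lambda/J}$, the returned $z$ satisfies
\[
\nu\hn z\le\hn{z^*}+\sqrt{\Lambda/(2J)}.
\]
\end{lemma}

\begin{proof}
Write $\mu_j=(y_ih_j(x_i))_i$ and $\theta_j=\beta\sum_{l<j}\mu_l$. Let
$\Psi(\theta)=\min_{z\in\cC_{\epsilon/2}}\{\langle z,\theta\rangle+\KL(z\|\mathsf u)\}$.
At $\theta_j$ the minimizer is $z^{(j)}$. By the Pythagorean inequality for KL projections and Pinsker's inequality, the objective at any feasible $z$ is at least $\Psi(\theta_j)+\frac12\|z-z^{(j)}\|_1^2$. Since $\|\mu_j\|_\infty=1$, it follows that
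\[
\Psi(\theta_{j+1})\ge\Psi(\theta_j)+2\beta\gamma_{z^{(j)}}(h_j)-\beta^2/2.
\]
Also $\Psi(\theta_1)\ge0$ and $\Psi(\theta_{J+1})\le2\beta J\hn{z^*}+\Lambda$. The average observed edge is therefore at most $\hn{z^*}+\Lambda/(2\beta J)+\beta/4$. The smallest observed edge is at least $\nu\hn z$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg} is \textsc{FairProj} with the projection replaced by a mixture.

\begin{algorithm}[h]
\caption{Ballasted boosting}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the ballast and set $f_0=0$.
\FOR{$t=1$ to $T$}
\STATE Set $q^t_i\propto\exp(-y_if_{t-1}(x_i))$, and form $w^t$ by \eqref{eq:cell} or \eqref{eq:moment}.
\STATE Train $h_t$ on $w^t$ and let $\gamma_t=\gamma_{q^t}(h_t)$.
\STATE If $\gamma_t\le0$, return $\sign(f_{t-1})$. If $\gamma_t=1/2$, return $h_t$.
\STATE Set $\alpha_t=\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t}$ and $f_t=f_{t-1}+\alpha_th_t$.
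\ENDFOR
\STATE Return $\sign(f_T)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Edge Transfer up to Scale}

\begin{proposition}[Exponential loss]\label{prop:loss}
If $D(w;q)\le\delta$, every $\nu$-approximate answer $h$ on $w$ has $\gamma_q(h)\ge\nu\hn q-2\delta$. Hence, if $D(w^t;q^t)\le\delta$ in every round, Algorithm~\ref{alg} encounters $\gamma_t\le0$ only when $\hn{q^t}\le2\delta/\nu$. After $T$ completed rounds,
\[
\sum_i e^{-y_if_T(x_i)}\le n\exp\Big(-2\sum_{t=1}^T\big(\nu\hn{q^t}-2\delta\big)_+^2\Big).
\]
\end{proposition}

\begin{proof}
If $\hn{\lambda w-q}\le\delta'$, then
\[
\gamma_q(h)\ge\lambda\gamma_w(h)-\delta'\ge\nu\hn{\lambda w}-\delta'\ge\nu\hn q-2\delta'.
\]
Let $\delta'$ decrease to $\delta$. As in AdaBoost, round $t$ multiplies the loss by $\sqrt{1-4\gamma_t^2}\le e^{-2\gamma_t^2}$.
\end{proof}

Call a group \emph{separable} if some $f\in\spn\cH$ has $y_if(x_i)>0$ on all its examples.

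\begin{corollary}[Zero cost]\label{cor:zero}
If no group is separable, then $\delta^*(\cC(P))=0$. If moreover the weak learner maximizes edge with a fixed tie-breaking order, then Algorithm~\ref{alg} with the best group ballasts selects the same hypotheses and coefficients as AdaBoost.
\end{corollary}

\begin{proof}
By Gordan's theorem of the alternative, each group supports a distribution $z^a$ with $\hn{z^a}=0$. It is label-balanced because $\cH$ contains the constants. Thus \eqref{eq:cell} gives $\gamma_w(h)=r\gamma_q(h)$ for all $h$. Induction on the rounds finishes the proof.
\end{proof}

\subsection{Main Theorem: The Optimal Cost}

With a continuous feature, even stumps separate every finite sample, so Corollary~\ref{cor:zero} does not apply. The next theorem asks only that no ensemble be nearly perfect on a group in the population.

\begin{theorem}[Optimal fairness cost]\label{thm:main}
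\leavevmode
\begin{enumerate}
\item[(a)] Let $\cH$ have covering exponent $d$ with constant $B$. Suppose each group contributes at least $n_0$ independent examples from its conditional law, and
\[
\Pp(Yf(X)\le0\mid A=a)\ge\eta>0\quad\text{for all $a$ and all }f\in\spn\cH.
\]
There are $c,C>0$, depending only on $B,d,\eta$, such that the following holds for $n_0\ge C$ with probability at least $1-me^{-cn_0}$. For every $P$,
\[
\delta^*(\cC(P))\le\min\{\tfrac12,\ C\kappa\rho_{n_0}\}.
\]
The bound $C\kappa\rho_{n_0}$ is achieved by \eqref{eq:cell} with ballast weights at most $8/(\eta n_0)$.
\item[(b)] Let $\cH$ be the halfspaces in $\R^d$, let the $x_i$ be independent and uniform on $[0,1]^d$, and let the groups be $m$ slabs of equal width along the first coordinate. There is $c_d>0$ such that, with probability at least $0.99$, for every labeling with no empty cell and every $P$,
\[
\delta^*(\cC(P))\ge\frac{\min\{1,\ c_d\kappa\rho_n\}}{1+4m}.
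\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas, proved in Appendix~\ref{app:proofs}. The first corrects a given reweighting using the residuals of a regularized ensemble.

\begin{lemma}[Residual weights]\label{lem:residual}
Let $\cH$ have covering exponent $d$ with constant $B$, and let the $n$ examples be i.i.d. Fix $s\in(0,1)$ and a function $\omega(x,a,y)\in[0,W]$, and put $\zeta^0_i=\omega(x_i,a_i,y_i)/n$. Let $\clip$ denote truncation to $[-1,1]$. There is $c_0>0$, depending only on $B,d,W,s$, such that if $R=c_0/\rho_n\ge1$, the following holds with probability at least $1-e^{-s^2n/(8W^2)}$. For some $f\in\conv\cH$, the numbers $v_i=\clip(Ry_if(x_i))$ and $\zeta_i=\zeta^0_i(1-v_i)$ satisfy
\begin{align}
2R\hn\zeta&\le\sum_i\zeta_iv_i,\label{eq:res1}\\
\sum_i\zeta^0_iv_i&\le\E\big[\omega\,\clip(RYf(X))\big]+s.\label{eq:res2}
\end{align}
The expectation is over a fresh example, with $f$ held fixed.
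\end{lemma}

The second says that halfspaces detect every signed weighting of a random sample.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
In the setting of Theorem~\ref{thm:main}(b) there is $c_d\in(0,1]$ such that, with probability at least $0.99$, $\hn v\ge c_d\rho_n\|v\|_1$ for all labelings and all $v\in\R^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Consider a group with $N\ge n_0$ examples. Apply Lemma~\ref{lem:residual} to it with $\omega=1$ and $s=\eta/2$, taking $n_0$ large enough that $R=c_0/\rho_N\ge2$. The assumption gives $\E\clip(RYf(X))\le1-\eta$, so \eqref{eq:res2} yields $\sum_i\zeta_i\ge\eta/2$. Normalize $\zeta$ to a distribution $z$. Then $z_i\le4/(\eta N)$, and \eqref{eq:res1} with $v_i\le1$ gives $\hn z\le1/(2R)$.

Since $\cH$ contains the constants, $|\sum_iz_iy_i|\le1/R\le1/2$. Rescale each label to mass $1/2$. This moves $z$ by at most $1/R$ in $\ell_1$ and at most doubles each weight. The resulting group ballast has seminorm at most $1/R\le\rho_{n_0}/c_0$. A union bound over groups and Lemma~\ref{lem:mix} give the claim.

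(b) Put $\rho=c_d\rho_n\le1$ and work on the event of Lemma~\ref{lem:sampling}. Let $\Gamma(u)=\inf\{t>0:u\in t\,b(P)\}$ be the gauge of $b(P)$. It is sublinear, and $\Gamma(u)\le(1+\kappa)\|u\|_1$. By convexity and the maximality of $r$, some cell $(a,y)$ has $\Gamma(ye_a)=1+\kappa$. Let $q$ be any distribution on that cell, so that $b(p(q))=ye_a$.

Take any $w\in\cC(P)$ and $\lambda>0$, and write $\delta=\hn{\lambda w-q}$. The indicator of each slab has the form $(h-h')/2$ with $h,h'\in\cH$. Therefore $\|\lambda b(p(w))-ye_a\|_1\le2m\delta$, and sublinearity gives
\[
1+\kappa=\Gamma(ye_a)\le\lambda+2m\delta(1+\kappa).
\]
On the other hand, Lemma~\ref{lem:sampling} gives $\delta\ge\rho\|\lambda w-q\|_1\ge\rho(\lambda-1)$. Eliminating $\lambda$,
\[
\delta\ge\frac{\rho\kappa}{1+2m\rho(1+\kappa)}\ge\frac{\min\{1,\rho\kappa\}}{1+4m}.\qedhere
\]
\end{proof}

\paragraph{Interpretation.}
The hypothesis of (a) holds whenever each group has Bayes error at least $\eta$. Both parts thus apply to the data in (b) with noisy labels. For fixed $m,d,\eta$ they give
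\[
\delta^*(\cC(P))=\Theta\big(\min\{1,\ \kappa\,n^{-1/2-1/(2d)}\}\big),
\]
with constants independent of $P$. By Example~\ref{ex:kappa}, the demographic parity and equal opportunity surrogates cost $\Theta(\rho_n)$ even at zero slack. For $\epsilon\le1/4$ the equalized odds surrogate costs $\Theta(\min\{1,\rho_n/\epsilon\})$. Its cost therefore vanishes exactly when $\epsilon/\rho_n\to\infty$.

\subsection{Exponentially Many Constraints}

Overlapping groups and continuous attributes need not give a small number of cells. For these we use a condition on the constraint features. Call them \emph{neutral at level $W$} if there is a function $\omega(x,a,y)\in[0,W]$ with
\[
\E\omega=1,\qquad \E[\omega Y\mid X]=0,\qquad |\E[\omega g_k]|\le\epsilon/4\ \text{ for all }k.
\]
In words, the constraints accept, with room to spare, some bounded reweighting under which labels are coin flips. Appendix~\ref{app:kappa} gives examples, including all three surrogates when each group has positive Bayes error.

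\begin{theorem}[General moment constraints]\label{thm:many}
Let the examples be i.i.d., let $\cH$ have covering exponent $d$ with constant $B$, and let $0<\epsilon\le1$. Suppose the features are neutral at level $W$. There are $c,C>0$, depending only on $B,d,W,\epsilon$, such that for $n\ge C$, with probability at least $1-(2K+3)e^{-cn}$,
\[
\delta^*(\cC_\epsilon)\le C\rho_n.
\]
On the same event, for every $\delta>0$, the search of Lemma~\ref{lem:search} with $\Lambda=\ln(3W)$ and $J=\lceil2\Lambda/(\nu\epsilon\delta)^2\rceil$ returns ballast for which \eqref{eq:moment} has distortion at most $\delta+C\rho_n/\nu$ for all $q$.
\end{theorem}

\begin{proof}
Let $s=\epsilon/20$ and $\zeta^0_i=\omega(x_i,a_i,y_i)/n$. By Hoeffding's inequality, except with probability $(2K+2)e^{-s^2n/(2W^2)}$,
\[
\Big|\sum_i\zeta^0_i-1\Big|\le s,\qquad |\langle\zeta^0,g_k\rangle|\le\epsilon/4+s\ \text{ for all }k.
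\]
Apply Lemma~\ref{lem:residual} with accuracy $s^2$. The expectation in \eqref{eq:res2} equals $\E[\omega Y\clip(Rf(X))]=0$. Hence
\[
0\le2R\hn\zeta\le\sum_i\zeta^0_iv_i-\sum_i\zeta^0_iv_i^2\le s^2-\sum_i\zeta^0_iv_i^2.
\]
This controls both the edges of $\zeta$ and its distance from $\zeta^0$. It gives $\hn\zeta\le s^2/(2R)$ and, by Cauchy--Schwarz,
\[
\|\zeta-\zeta^0\|_1=\sum_i\zeta^0_i|v_i|\le s\sqrt{1+s}\le2s.
\]
So $\zeta$ has mass at least $1-3s\ge0.85$, and $|\langle\zeta,g_k\rangle|\le\epsilon/4+3s=0.4\epsilon$. Its normalization $z^*$ lies in $\cC_{\epsilon/2}$ and satisfies $\hn{z^*}\le1/R$ and $z^*_i\le3W/n$. In particular $\KL(z^*\|\mathsf u)\le\ln(3W)$. Both claims now follow from \eqref{eq:moment} and Lemma~\ref{lem:search}.
\end{proof}

\subsection{The Number of Fair Calls Is Optimal}

A procedure is \emph{black-box} if it sees only the groups, the labels, and the predictions on the sample of the hypotheses returned to it. It may be randomized, and the weak learner may keep state between calls. Both \textsc{FairProj} and our ballast search are black-box.

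\begin{theorem}[Lower bound on calls]\label{thm:calls}
Fix $0<\epsilon\le1/20$ and $0<\gamma\le1/4$, and let $N=\lfloor1/(2\epsilon\gamma)^2\rfloor$. Let $\cC_\epsilon$ be the demographic parity surrogate, and let $q$ be uniform on group $1$. For all large $n$ there are a data distribution, a finite class $\cH$ and a $\frac15$-approximate weak learner with the following property. For every black-box procedure whose calls lie in $\cC_\epsilon$, with probability at least $0.9$:
\begin{enumerate}
\item[(i)] some $z^*\in\cC_{\epsilon/2}$ has $z_i^*\le9/n$ and $\hn{z^*}=o(1)$ as $n\to\infty$;
\item[(ii)] $\hn q\ge0.99\gamma$, but each of the first $N$ returned hypotheses has $\gamma_q(h)\le\gamma/10$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:calls}. To see that the bound matches, put $\delta=\gamma/25$. By (i) and Lemma~\ref{lem:search}, $O(1/(\epsilon\delta)^2)$ calls reach distortion $\delta$ for large $n$. By Proposition~\ref{prop:loss}, a call with $D(w;q)\le\delta$ returns an edge of at least $0.198\gamma-0.08\gamma>\gamma/10$ under $q$. By (ii), none of the first $N=\Omega(1/(\epsilon\delta)^2)$ calls does so.

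Since $\cC_0\subseteq\cC_\epsilon$ for every $\epsilon$, no number of calls depending only on $\delta$ suffices at zero slack. Thus positive slack is needed to find ballast through fair calls, although it is not needed to use it.

\section{A Worked Example}

The gap between projection and ballast is not an artifact of Pinsker's inequality. Take $\cH=\{\pm1,\pm h\}$ and two label-balanced groups, with $90\%$ of the examples in group $1$. Let $h$ have accuracy $3/4$ on each cell of group $1$ and $1/10$ on each cell of group $0$. Under the initial uniform distribution, its edge is $0.9(0.25)-0.1(0.4)=0.185$.

Impose the demographic parity surrogate with $\epsilon\le0.2$. The KL projection stays uniform within groups and gives them masses $(1\pm\epsilon)/2$. Under it, $h$ has edge at most $0.6(0.25)-0.4(0.4)<0$. The exact weak learner returns $-h$, and \textsc{FairProj} halts in its first round. The projection has distortion at least $0.185$, however large $n$ is.

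Neither group is separable, because each value of $h$ occurs with both labels. By Corollary~\ref{cor:zero}, ballasted boosting reproduces AdaBoost exactly under the same constraint, even with $\epsilon=0$.

\section{Discussion and Limitations}

\paragraph{What the constraints certify.}
Under Corollary~\ref{cor:zero}, a run in which every training distribution is fair can have exactly AdaBoost's disparities. The fairness gains reported in \cite{AA} are compatible with this. In that regime, such gains must come from which fair distribution is chosen or from when boosting stops, since feasibility alone does not imply them.

\paragraph{Dependence on the weak learner.}
Ballast shrinks edges by the factor $r$ in \eqref{eq:cell}, or $\epsilon/2$ in \eqref{eq:moment}. A learner that estimates edges by subsampling needs correspondingly finer accuracy. Our guarantees cover learners that use an impurity criterion only insofar as they are $\nu$-approximate.

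\paragraph{Scope of the lower bounds.}
Theorem~\ref{thm:main}(b) concerns preserving all edges. Preserving one known exact maximizer is easier, because extra weight on examples it classifies correctly keeps it a maximizer. Theorem~\ref{thm:calls} uses an approximate learner and a class that grows with $n$ and $1/(\epsilon\gamma)$. It does not rule out fewer calls for exact learners or for a fixed class. We have not optimized the dependence on $m$ and $\eta$, or on $\epsilon$ in the constant of Theorem~\ref{thm:many}.

\section{Conclusion}

The distance from AdaBoost's weights to a fairness constraint set can greatly overstate what the constraint costs. On noisy data, the optimal cost for cell constraints is the product of a ballast ratio $\kappa$ and the discrepancy rate $n^{-1/2-1/(2d)}$, capped at a constant. It is zero when no group is separable. When the weak class can be reached only through fair calls, there is a further one-time cost of $\Theta(1/(\epsilon\delta)^2)$ calls in the worst case.

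\section*{Broader Impact}

These constructions could be used to pass an audit of training weights without changing the trained model. The ballast has bounded density, so checking for unusually heavy examples need not expose it. Fairness claims should therefore be tested on the classifier's predictions.

\appendix

\section{Ballast Ratios for Common Fairness Notions}\label{app:kappa}

By convexity, $r$ is the largest number such that each vector $\pm re_a$ lies in $b(P)$. A cell distribution with imbalance $rye_a$ has masses $r+s$ and $s$ on the cells $(a,y)$ and $(a,-y)$, and mass $t$ on each cell of the other group. Here $s,t\ge0$ and $r+2s+2t=1$, so $u=t-s$ ranges over $|u|\le(1-r)/2$.

\paragraph{Demographic parity.}
The constraint is $|r-2u|\le\epsilon$. It is feasible exactly when $r\le(1+\epsilon)/2$.

\paragraph{Equal opportunity.}
For $y=+1$ the constraint is $|r-u|\le\epsilon$, which is feasible exactly when $r\le(1+2\epsilon)/3$. For $y=-1$ it is $|u|\le\epsilon$, which is always feasible.

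\paragraph{Equalized odds.}
Both $|r-u|\le\epsilon$ and $|u|\le\epsilon$ are required. They are jointly feasible exactly when $r\le\min\{2\epsilon,(1+2\epsilon)/3\}$.

\paragraph{Neutrality.}
Let $\eta_a=\E[\min_{y}\Pp(y\mid X,A)\mid A=a]>0$ be the Bayes error of group $a$. The bounded reweighting
\begin{equation}\label{eq:omega}
\omega(x,a,y)=\frac{\min_{y'}\Pp(y'\mid x,a)}{2m\,\eta_a\,\Pp(A=a)\,\Pp(y\mid x,a)}
\end{equation}
makes the label a fair coin given $(x,a)$ and gives every cell mass $1/(2m)$. So all three surrogates are neutral. If $\Pp(y\mid x,a)\ge\eta$ everywhere, one can instead take $\omega=1/(2\Pp(y\mid x,a))$. This shows that any family of features of the form $y\phi(x,a)$, or $\phi(x,a)$ with $\E\phi=0$, is neutral at level $1/(2\eta)$.

\section{Proof Details}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:residual}}

\textbf{Step 1: Uniform deviation.}
We use the following form of \cite[Theorem~2.6.9]{VW}. If a class of functions bounded by $1$ has $L_2(Q)$ covering numbers at most $C_1u^{-V}$ for $0<u<1$, then its convex hull has metric entropy at most $C_2u^{-2V/(V+2)}$, where $C_2$ depends only on $C_1$ and $V$.

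Take $V=2d$. The map $f\mapsto\omega\clip(Ryf)$ is $WR$-Lipschitz in the empirical $L_2$ norm. Its image on $\conv\cH$ is bounded by $W$, contains $0$, and has entropy at most $C_2(WR/u)^{2d/(d+1)}$ for $0<u<W$. Let $S$ be the largest absolute difference between empirical and population means over this image. Symmetrization and Dudley's entropy integral give
\[
\E S\le\frac{C}{\sqrt n}\int_0^W\Big(\frac{WR}{u}\Big)^{d/(d+1)}du
=\frac{C(d+1)WR^{d/(d+1)}}{\sqrt n}=C(d+1)Wc_0^{d/(d+1)},
\]
with $C$ depending only on $B,d$. Choose $c_0$ to make this at most $s/2$. Changing one example changes $S$ by at most $2W/n$. The bounded differences inequality therefore gives $\Pp(S>s)\le e^{-s^2n/(8W^2)}$. When $S\le s$, \eqref{eq:res2} holds for every $f\in\conv\cH$.

\textbf{Step 2: Choice of the ensemble.}
Let $\ell$ be a convex function with $\ell'(u)=\clip(u)-1$. Choose $f\in\conv\cH$ minimizing $\sum_i\zeta^0_i\ell(Ry_if(x_i))$. A minimizer exists because $\conv\cH$ restricts to a polytope on the sample. Write $u_i=Ry_if(x_i)$. For each $h\in\cH$ the derivative in direction $h-f$ is nonnegative, which means
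\[
R\sum_i\zeta_iy_ih(x_i)\le\sum_i\zeta_iu_i.
\]
If $\zeta_i>0$, then $u_i<1$ and hence $u_i\le v_i$. Maximizing over $h$ proves \eqref{eq:res1}.\qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

The points are almost surely distinct. If $d=1$, the indicator of a single sample point is $(h-h')/2$ on the sample, for two thresholds $h,h'$. Thus $|v_i|\le2\hn v$, and $c_1=1/2$ works. Assume now that $d\ge2$. Constants $C$ below depend only on $d$.

\textbf{Step 1: Halfspaces control smooth functions.}
Let $\sigma$ be the signed measure with mass $v_iy_i$ at $x_i$. Every halfspace, and $\R^d$ itself, has $\sigma$-measure at most $2\hn v$ in absolute value. For a unit vector $\theta$ let $F_\theta(t)=\sigma\{x:x\cdot\theta\le t\}$, and put $L=\sqrt d+1$. Integration by parts gives
\[
\hat\sigma(s\theta)=e^{-\mathrm isL}\sigma(\R^d)+\mathrm is\int_{-L}^LF_\theta(t)e^{-\mathrm ist}\,dt.
\]
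By Plancherel's theorem, $\int_\R|\hat\sigma(s\theta)|^2(1+s^2)^{-1}ds\le C\hn v^2$. Since $|s|^{d-1}(1+s^2)^{-(d+1)/2}\le(1+s^2)^{-1}$, polar coordinates give
\[
\int_{\R^d}|\hat\sigma(\xi)|^2(1+|\xi|^2)^{-(d+1)/2}\,d\xi\le C\hn v^2.
\]
For smooth compactly supported $\Phi$, Fourier inversion and two applications of Cauchy--Schwarz now yield
\begin{equation}\label{eq:sob}
\Big|\int\Phi\,d\sigma\Big|\le C\hn v\,\|\Phi\|_{H^{(d+1)/2}}\le C\hn v\,\big(\|\Phi\|_{L_2}\|\Phi\|_{H^{d+1}}\big)^{1/2},
\end{equation}
where $H^k$ is the $L_2$ Sobolev space of order $k$.

\textbf{Step 2: Sort the points by isolation.}
Let $t_l=2^{-l}n^{-1/d}$ for $l\ge0$. Put $i\in I_l$ if $l$ is the least index such that no other sample point lies within distance $t_l$ of $x_i$. These sets partition the sample. For $l\ge1$, a point of $I_l$ has a neighbor within distance $t_{l-1}$. A union bound therefore gives $\E|I_l|\le Cn2^{-ld}$, and this also holds for $l=0$.

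\textbf{Step 3: Interpolate the signs.}
Fix a smooth $\phi$ supported in the ball of radius $1/2$ about $0$, with $\phi(0)=1$. Let
\[
\Phi_l(x)=\sum_{i\in I_l}\sign(v_iy_i)\,\phi\big((x-x_i)/t_l\big).
\]
The summands have disjoint supports, and each support contains only its own sample point. Hence $\int\Phi_l\,d\sigma=\sum_{i\in I_l}|v_i|$. Since $t_l\le1$, we also have
\[
\|\Phi_l\|_{L_2}^2\le C|I_l|t_l^d,\qquad \|\Phi_l\|_{H^{d+1}}^2\le C|I_l|t_l^{-d-2}.
\]
Applying \eqref{eq:sob} and summing over $l$ gives $\|v\|_1\le C\hn v\sum_l\sqrt{|I_l|/t_l}$. The last sum depends only on the points $x_i$. By Jensen's inequality its expectation is at most
\[
C\rho_n^{-1}\sum_{l\ge0}2^{-l(d-1)/2}\le C'\rho_n^{-1}.
\]
Markov's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:calls}}\label{app:calls}

We hide a useful hypothesis whose edges on the two groups cancel under fair weights. Against diffuse weights the learner answers with fresh noisy copies of the label, as in Freund's lower bound \cite{Fr}. Against concentrated weights it answers from an uninformative class. Splitting the weights into their largest entries and an $\ell_2$ remainder follows Montgomery-Smith \cite{MS}.

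\textbf{Step 1: The instance.}
Let $\tau=2\epsilon\gamma\le1/40$. Choose $t>0$ with $2N(N+1)e^{-t^2/2}\le0.01$, and put $k=\lceil16t^2\rceil$. Let $M\in[n^3,2n^3)$ be a power of two. Draw $A\in\{0,1\}$, $Y\in\{\pm1\}$ and $U\in\{1,\dots,M\}$ uniformly and independently. Given these, draw independent signs $S_0,\dots,S_N$ with
\[
\E S_0=2\gamma(2A-1),\qquad \E S_l=\tau\quad(l\ge1).
\]
Set $X=(U,YS_0,\dots,YS_N)$, and let $h_l(X)=YS_l$.

Let $\cG$ consist of the functions of $U$ obtained as follows: partition $\{1,\dots,M\}$ into at most $2k+1$ intervals, and on each interval use plus or minus some row of the $M\times M$ Sylvester--Hadamard matrix. Take $\cH=\cG\cup\{\pm h_0,\dots,\pm h_N\}$. This class contains the constants, and $\ln|\cH|=O(\ln n)$ for fixed $\epsilon,\gamma$.

On call $j\le N$, the learner's \emph{default answer} is the best member of $\cG\cup\{\pm h_1,\dots,\pm h_j\}$, with a fixed tie-breaking order. It gives this answer if it is $\frac15$-approximate. Otherwise, and after call $N$, it gives an exact maximizer. The learner is thus always $\frac15$-approximate.

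\textbf{Step 2: Properties of the sample.}
Within either group, the laws of $X$ given $Y=+1$ and $Y=-1$ have squared Bhattacharyya coefficient $(1-4\gamma^2)(1-\tau^2)^N\ge\frac34\cdot\frac13$. By Le Cam's inequality the Bayes error is at least a quarter of this, so it is at least $1/16$. The function $\omega$ in \eqref{eq:omega} is therefore at most $8$. Take $z^*_i\propto\omega(x_i,a_i,y_i)$. Hoeffding's inequality and a union bound over $\cH$ give (i) with probability $1-o(1)$.

The same argument shows that, with probability $1-o(1)$,
\[
\gamma_q(h_0)=\gamma+o(1),\qquad \max_{l\ge1}|\gamma_q(h_l)|\le\epsilon\gamma+o(1),\qquad \max_{h\in\cG}\gamma_q(h)=o(1).
\]
The $U_i$ are also distinct with probability $1-o(1)$, and we assume this below. To prove (ii), it remains to show that the first $N$ answers are default answers with probability at least $0.99$.

\textbf{Step 3: The class $\cG$ controls concentrated weights.}
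Fix $w\in\Delta_n$ and let $V=2\max_{h\in\cG}\gamma_w(h)$. By Parseval's identity, every $v\in\R^M$ has inner product at least $\|v\|_2$ in absolute value with some Hadamard row. Index the weights by $U_i$. For every partition into at most $2k+1$ intervals $E$, we then have
\begin{equation}\label{eq:blocks}
V\ge\sum_E\|w_E\|_2>0.
\end{equation}
Let $I$ index the $k$ largest weights, and let $w'$ be $w$ with those entries set to zero. Isolating the points of $I$ in \eqref{eq:blocks} gives $\sum_{i\in I}w_i\le V$. Hence $\|w'\|_\infty\le V/k$.

We claim that $\|w'\|_2\le2V/\sqrt k$. Sweep from left to right, closing an interval as soon as the squared norm of $w'$ on it reaches $(V/k)^2$. Each closed interval has squared norm less than $2(V/k)^2$. If $\|w'\|_2^2\ge2(k+1)(V/k)^2$, at least $k+1$ intervals close. Extending the $(k+1)$st to the end, \eqref{eq:blocks} would give $V\ge(k+1)V/k$, which is false. Thus $\|w'\|_2^2<2(k+1)V^2/k^2\le4V^2/k$.

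\textbf{Step 4: Default answers suffice.}
Consider the process in which default answers are always given. Condition on all $(a_i,y_i,U_i)$, on the procedure's randomness, and on the sample values of $S_1,\dots,S_{j-1}$. This determines the $j$th query $w$. The sample values of $S_0,S_j,\dots,S_N$ remain independent, with their original means.

For $l\in\{0,j,\dots,N\}$ consider $2\gamma_w(h_l)=\sum_iw_iS_{l,i}$. Its mean is $\tau$ if $l\ge1$. If $l=0$, the mean lies in $[-\tau,\tau]$, because $w\in\cC_\epsilon$. The terms in $I$ deviate from their mean by at most $\frac32V$ in total. By Hoeffding's inequality, the remaining terms deviate by at most $t\|w'\|_2\le V/2$, except with probability $2e^{-t^2/2}$. A union bound over $j$ and $l$ shows that, with probability at least $0.99$, every such deviation is at most $2V$.

On this event, let $V'$ be twice the edge of the default answer at call $j$. Comparing with $\cG$ and with $h_j$ gives $V'\ge\max\{V,\tau-2V\}$. Each withheld hypothesis $h$ satisfies
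\[
2\gamma_w(h)\le\tau+2V\le V'+4V\le5V'.
\]
All $N$ default answers are therefore $\frac15$-approximate, and the actual process coincides with the one just analyzed. Together with Step~2, this proves (i) and (ii) with probability at least $0.99-o(1)$.\qed

\end{document}
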